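# Dimension-free uplink communication with Top K compression for distributed strongly monotone variational inequalities under power-law similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased compressors such as Top K beat unbiased ones in experiments on distributed variational inequalities (VIs), yet their guarantees are worse and grow linearly with the dimension $d$. We study Lipschitz, $\mu$-strongly monotone VIs on $n$ devices with a free downlink. We assume *power-law similarity*: removing the $K$ largest coordinates from the differences of local operators (from their increments and their initial values) lowers the similarity constant $\delta\ge\mu$ to $\delta(K+1)^{-s}$, where $0<s\le1$.

Let $\varepsilon$ be the relative accuracy and $\rho=\delta/(\mu\varepsilon)$. For $n\le\rho^2$, we give a randomized Top K method that uses $O((\delta/\mu)\log(2/\varepsilon))$ rounds and $\widetilde O(\rho^{1/s}n^{-\min\{1,1/(2s)\}})$ expected coordinates per device, independently of $d$. For $\varepsilon\le1/50$, $2\le n\le(\rho/32)^2$ and $d\ge\rho^{1/s}$, no protocol improves this traffic by more than logarithmic factors.

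In the same range we determine when bias is necessary for methods with linear updates. If $s<1/2$, such methods with arbitrary unbiased compressors need $\widetilde\Theta(\rho^2d^{1-2s}/n)$ bits per device. If $s\ge1/2$, they can match the biased rate up to logarithms. The upper bounds come from one theorem for general families of compressors.

**Keywords:** variational inequalities, biased compression, data similarity, local updates, lower bounds

## Introduction

### Variational inequalities

**The problem.** Given an operator $F\colon\mathbb R^d\to\mathbb R^d$, we look for a point $z^*$ with

$$F(z^*)=0.\tag{1}$$

The choice $F=\nabla f$ gives convex minimization. The choice $F=[\nabla_xf,-\nabla_yf]$ gives convex-concave saddle point problems.

We are given a point $z^0$ and a number $R\ge\|z^0-z^*\|$. An output $\hat z$ has *accuracy* $\varepsilon\in(0,1]$ if $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2R^2$.

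### Distributed setting

**Communication.** The operator is an average, $F=\frac1n\sum_{m=1}^nF_m$, and device $m$ holds $F_m$. Device 1 is the server. As in [Voronov, Maslennikov, Beznosikov, 2024], only messages sent to the server are counted.

**Compression.** A compressor $Q$ is unbiased if $\mathbb EQ(x)=x$. A biased compressor is usually described by

$$\mathbb E\|C(x)-x\|^2\le(1-1/\omega)\|x\|^2\tag{2}$$

and by the ratio $\phi$ of its message size to $d$. The operator $\mathrm{Top}_K$ keeps the $K$ coordinates of largest magnitude and has $\omega=1/\phi=d/K$. Keeping $K$ random coordinates gives the same parameters. An analysis based only on (2) therefore cannot explain why Top K works better.

**Data similarity and local updates.** Put $G_m=F_m-F_1$ and $G=F-F_1$. Similarity means that the $G_m$ have a small Lipschitz constant $\delta$. Methods that exploit it handle $F_1$ by local steps on the server and transmit the increments $G_m(u)-G_m(v)$.

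We measure a compressor by *how much of the similarity constant is left after these increments are compressed*. This description distinguishes Top K from random sparsification and leads to matching upper and lower bounds.

## Related works

**Distributed VIs.** Under similarity, $O((\delta/\mu)\log(1/\varepsilon))$ uncompressed rounds suffice [Beznosikov et al., 2021b; Kovalev et al., 2022]. Compressed methods appear in [Beznosikov et al., 2021a].

The Three Pillars Algorithm (TPA) [Beznosikov, Takáč, Gasnikov, 2023] combines similarity, local steps and unbiased compression. It is optimal for random sparsifiers. Its biased version [Voronov, Maslennikov, Beznosikov, 2024] is our starting point. That method wins in experiments but has a weaker guarantee, and its authors ask for lower bounds with biased compression.

**Biased against unbiased compression.** Top K and random sparsification are compared on random vectors in [Beznosikov et al., 2023]. Error feedback provably helps in minimization when features are rare [Richtárik, Gasanov, Burlachenko, 2023]. In the other direction, biased compressors can be converted into unbiased ones [Horváth, Richtárik, 2021; Zukerman, Hamoud, Levy, 2025], and unbiased sparsifiers can adapt to their input [Wangni et al., 2018]. Theorem 3 shows when every such conversion must lose a power of $d$ inside a linear method.

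**Structured messages.** Power-law decay of sorted gradient coordinates is reported in [Abdelmoniem et al., 2021]. For minimization, communication sublinear in $d$ is known for norm-bounded linear models [Acharya et al., 2019] and for Hessians with bounded trace [Yue et al., 2023]. We know of no earlier result that determines the communication complexity of VIs under power-law similarity.

**Table 1.** Uplink communication per device, up to logarithmic factors. Here $\kappa=\delta/\mu$ and $\rho=\kappa/\varepsilon$. The last four rows assume power-law similarity and the range (6).

| Result | Compression | Communication |
|---|---|---|
| [Beznosikov et al., 2021b; Kovalev et al., 2022] | none | $d\kappa$ |
| TPA | unbiased | $d(1+\kappa/\sqrt n)$ |
| Biased TPA | (2) | $d(1+\sqrt\phi\,\omega\kappa)$ |
| Corollary 1 | Top K | $\rho^{1/s}n^{-\min\{1,1/(2s)\}}$ |
| Theorem 2 (lower bound) | any protocol | $\rho^{1/s}n^{-\min\{1,1/(2s)\}}$ |
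| Corollary 2, $s<1/2$ | unbiased | $\rho^2d^{1-2s}/n$ |
| Theorem 3 (lower bound), $s<1/2$ | unbiased, linear methods | $\rho^2d^{1-2s}/n$ |

## Our contribution

**New algorithm.** Algorithm 1 uses a ladder of compressors of increasing precision and a hierarchy of reference points. Theorem 1 bounds how often each precision is needed. Theorem 4 matches these counts up to logarithmic factors for server-driven black-box methods in high dimension, apart from a constant number of the finest levels.

**Dimension-free optimal traffic.** Under power-law similarity, the number of coordinates sent with Top K does not depend on $d$ (Corollary 1). In the range (6), it is optimal up to logarithmic factors among all protocols, even those with unlimited local computation (Theorem 2).

**A threshold for bias.** In the range (6), linear methods with unbiased compression lose a power of $d$ if $s<1/2$. They lose only logarithmic factors if $s\ge1/2$ (Theorem 3 and Corollary 2).

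## Assumptions

**Assumption 1 (Lipschitzness).** *Every $F_m$ is $L$-Lipschitz.*

**Assumption 2 (strong monotonicity).** *For all $u,v$, $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$.*

We call vectors $x_1,\dots,x_n$ an *admissible family of radius $r$* in two cases:

- $x_m=G_m(u)-G_m(v)$ for some $u,v$, and $r=\|u-v\|$;
- $x_m=G_m(z^0)$ and $r=R$.

The second case can be dropped from the assumptions below if each device sends $F_m(z^0)$ once in full, as in the biased TPA. This adds $d$ numbers to the upper bounds.

Throughout, $\delta\ge\mu$, $\kappa=\delta/\mu$ and $\rho=\kappa/\varepsilon$. We also write $\delta_l=2^{-l}\delta$ and $\kappa_l=2^{-l}\kappa$.

**Assumption 3 (similarity along a ladder).** *There are compressors $C_0=0,C_1,C_2,\dots$ with message sizes $0=N_0\le N_1\le N_2\le\dots$ such that every admissible family satisfies*

$$\frac1n\sum_{m=1}^n\mathbb E\|C_l(x_m)-x_m\|^2\le\delta_l^2r^2,\qquad l\ge0.$$

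*The compressors may be random and may depend on $r$.*

For increments, the case $l=0$ is the usual $\delta$-relatedness in mean, taken with respect to the server. In particular, $G$ is $\delta$-Lipschitz.

**Assumption 4 (power-law similarity).** *For some $s\in(0,1]$, every admissible family satisfies*

$$\frac1n\sum_{m=1}^n\|x_m-\mathrm{Top}_K(x_m)\|^2\le(K+1)^{-2s}\delta^2r^2,\qquad K\ge0.$$

This corresponds to the $j$-th largest coordinate decaying like $j^{-s-1/2}$. The positions of the large coordinates may change with $m$, $u$ and $v$.

For example, consider a linear model with losses $\varphi_i(\langle a_i,z\rangle)$ and a common regularizer $\frac\mu2\|z\|^2$. Suppose that $0\le\varphi_i''\le1$, $|\varphi_i'(\langle a_i,z^0\rangle)|\le R$, $\|a_i\|\le1$, and $\|a_i\|_p\le A$ for some $p\in[1,2)$. Then $\|x_m\|_p\le2Ar$. Stechkin's inequality $\|x-\mathrm{Top}_K(x)\|\le(K+1)^{1/2-1/p}\|x\|_p$ gives Assumption 4 with $s=1/p-1/2$ and $\delta=\max\{2A,\mu\}$.

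**The Top K ladder.** Assumption 4 implies Assumption 3. For $l\ge1$, let $C_l$ keep the

$$K_l=\min\{d,\lceil2^{(l+1)/s}\rceil\}$$

largest coordinates. It then rounds each of them, randomly and without bias, to a neighbouring multiple of $\delta_lr/(2\sqrt{K_l})$. Truncation and rounding each contribute at most $\delta_lr/2$ to the root mean square error. Since $\|x_m\|\le\sqrt n\,\delta r$, a kept coordinate and its index take $O(l+\log(nd))$ bits.

## Multilevel Three Pillars algorithm

### Description of the algorithm

**Aggregation with random precision.** Fix a finest level $\Lambda$. To estimate the mean of an admissible family with tolerance $\lambda$, the server draws independent bits $b_{m,l}$ with means

$$p_l(\lambda)=\min\Big\{1,\frac{9\Lambda\delta_l^2}{n\lambda^2}\Big\},\qquad 1\le l\le\Lambda.$$

If $b_{m,l}=1$, device $m$ sends $C_l(x_m)$ and $C_{l-1}(x_m)$. Each $C_l(x_m)$ is drawn once per aggregation. The server forms

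$$y=\frac1n\sum_{m=1}^n\sum_{l=1}^{\Lambda}\frac{b_{m,l}}{p_l(\lambda)}\big(C_l(x_m)-C_{l-1}(x_m)\big).\tag{3}$$

We write $\mathrm{Agg}(u,v;\lambda)$ for (3) applied to $x_m=G_m(u)-G_m(v)$. It takes one round, in which the server first broadcasts $u$, $v$, $F_1(u)$ and $F_1(v)$.

Formula (3) is a multilevel Monte Carlo estimator [Giles, 2008; Rhee, Glynn, 2015]. Such estimators were used in [Zukerman, Hamoud, Levy, 2025] to remove compression bias. We stop at level $\Lambda$ and keep the remaining bias. For $s<1/2$, this truncation is what removes the power of $d$.

**Hierarchy of reference points.** The basic step is the forward-backward-forward step [Tseng, 2000], with the resolvent of $F_1$ computed by local steps, as in TPA. The steps are arranged in a binary tree. Between the two halves of a block, the server updates its estimate of $G$. Shorter blocks use coarser updates.

Every block ends with a small move back towards its starting point. This applies the negative momentum of [Alacaoglu, Malitsky, 2021] at every time scale. Nested reference points were used for nonconvex finite sums in [Zhou, Xu, Gu, 2018].

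**Algorithm 1. Multilevel Three Pillars**

**Parameters:** stepsize $\eta$, momentum $\theta$, height $J$, finest level $\Lambda$, tolerance $\lambda_*$, local steps $H$, epochs $S$.

1. Obtain $g^0$ by applying (3) to $x_m=G_m(z^0)$ with tolerance $\lambda_*$.
2. For $k=0,\dots,S-1$, set $z^{k+1}=\mathrm{Run}\big(J,\ z^k,\ g^0+\mathrm{Agg}(z^k,z^0;\lambda_*)\big)$.
3. Output $z^S$.

**Procedure** $\mathrm{Run}(j,z,g)$, where $g$ is the server's estimate of $G(z)$:

1. If $j=0$:
   - starting from $z$, make $H$ Extra Gradient steps for the equation $u+\eta F_1(u)=z-\eta g$, and call the result $u$;
   - set $v=u-\eta\,\mathrm{Agg}(u,z;2^J\mu)$.
2. If $j\ge1$:
   - set $z'=\mathrm{Run}(j-1,z,g)$;
   - set $g'=g+\mathrm{Agg}(z',z;2^{J-j}\mu)$;
   - set $v=\mathrm{Run}(j-1,z',g')$.
3. Return $\theta z+(1-\theta)v$.

### Convergence analysis

Define

$$\nu_l=\min\Big\{\frac{\kappa_l^2}{n\varepsilon^2},\ 1+\frac{\kappa_l}{\sqrt n}\Big\}.\tag{4}$$

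**Theorem 1.** *Let Assumptions 1, 2 and 3 hold. Put $\theta=1/(8\lceil\log_2(2\kappa)\rceil)$, and let $J\ge0$ be the smallest integer with $2^J\ge\theta\kappa/20$. Choose any integer $\Lambda\ge\log_2(12\rho)$ and*

$$\eta=\frac{\theta}{80\cdot2^J\mu},\qquad\lambda_*=\frac{\varepsilon\mu}{12},\qquad S=\Big\lceil\frac{400}\theta\ln\frac2{\varepsilon^2}\Big\rceil.$$

*For a suitable $H=O\big((1+L/\delta)\log(2+(L+\delta)/\mu)\big)$, Algorithm 1 has accuracy $\varepsilon$ and uses $O(\kappa\log(2/\varepsilon))$ rounds. The expected total size of the messages of each device is*

$$O\Big(\Lambda^3\sum_{l=1}^{\Lambda}N_l\,\nu_l\Big).\tag{5}$$

From now on, put

$$W=\rho^{1/s}\,n^{-\min\{1,\,1/(2s)\}}.$$

The notation $\widetilde O$ hides constants depending on $s$ and a fixed power of $\log(2\rho)$. When bits are counted, it also hides a fixed power of $\log(2nd)$.

**Corollary 1 (Top K).** *Let Assumptions 1, 2 and 4 hold. Run Algorithm 1 with the Top K ladder and $\Lambda=\lceil\log_2(12\rho)\rceil$.*

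- *If $n\le\rho^2$, each device sends $\widetilde O(W)$ coordinates in expectation, independently of $d$.*
- *For all $n$ and $\varepsilon$, each device sends $\widetilde O\big(d+(\kappa/\sqrt n)^{1/s}\big)$ coordinates in expectation.*

**Corollary 2 (unbiased version).** *Let Assumptions 1, 2 and 4 hold, with $n\le\rho^2$ and $d\ge\rho^{1/s}$. Use the Top K ladder with $\Lambda=\lceil\log_2(12d^s)\rceil$. Then each device's sum in (3) is an unbiased compressor. Each device sends, in expectation, $\widetilde O(\rho^2d^{1-2s}/n)$ bits if $s<1/2$, and $\widetilde O(W)$ bits if $s\ge1/2$.*

All proofs are in the supplementary material below.

**Discussion.** In (5), level $l$ is charged according to the similarity $\delta_l$ that is left at that level. Long messages are therefore rare.

The second bound of Corollary 1 covers high accuracy. There the dimension and the condition number add, whereas in TPA they multiply.

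Theorem 1 also applies without a power law. Applying a compressor of type (2) to successive residuals $\lceil2\omega l\rceil$ times, as in [Huang et al., 2022], gives a ladder with $N_l=O(\phi\omega ld)$. For Top K, bound (5) then recovers the rate of TPA up to logarithms.

## Lower bounds

In this section $z^0=0$. Theorems 2 and 3 concern the range

$$0<s\le1,\qquad\varepsilon\le\frac1{50},\qquad2\le n\le\Big(\frac\rho{32}\Big)^2,\qquad d\ge\rho^{1/s}.\tag{6}$$

### Arbitrary protocols

In a *protocol*, each party knows its own operator completely and may compute without limit. Randomness is shared. The server may send anything for free, chooses who speaks next, and produces the output. Devices send bit strings in a prefix-free code, which may depend on the earlier messages.

**Theorem 2.** *Let (6) hold. Suppose a protocol has accuracy $\varepsilon$ on all problems satisfying Assumptions 1, 2 and 4 with $L=\mu+\delta$. Then on some such problem the devices send at least $c_s\,nW$ bits in total, in expectation. Here $c_s>0$ depends only on $s$.*

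The hard problems are regularized bilinear games whose solution amounts to one average of the devices' vectors. So, in the range (6), solving a general nonlinear VI costs no more traffic than computing one such average, up to logarithms.

### Unbiased compression

A *linear unbiased method* is a protocol that starts from $z^0$ and uses finitely many of the following operations:

- form a linear combination of vectors already held;
- evaluate one's own operator at such a vector;
- send a vector exactly from the server to a device;
- send a vector $v$ from a device to the server, which receives a vector $Q(v)$ determined by the transmitted bits and the shared randomness.

The operations and their coefficients are fixed in advance, possibly by coin flips. Conditionally on these coins and on the earlier rounds, $Q(v)$ has mean $v$. All vectors are integrable.

The compressors are otherwise arbitrary. They may adapt to the data, have memory and be correlated across devices. TPA and the method of Corollary 2 have this linear structure.

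**Theorem 3.** *Let (6) hold with $s<1/2$. Suppose a linear unbiased method has accuracy $\varepsilon$ on all problems satisfying Assumptions 1, 2 and 4 with $L=\mu+\delta$. Then on some such problem the devices send at least $\rho^2d^{1-2s}/130$ bits in total, in expectation.*

The ratio of this bound to the total traffic $nW=\rho^{1/s}$ of Corollary 1 is of order $(d/\rho^{1/s})^{1-2s}$. Some restriction on the method is unavoidable: an unrestricted device could apply Top K first and pass the result to an unbiased compressor.

### Arbitrary ladders

In a *black-box method*, the server is unrestricted and the devices only answer requests. A request names a device $m$, a level $l$, points $u_i$, scalars $c_i$ and a vector $b$. The answer is $C_l(b+\sum_ic_iG_m(u_i))$. This covers Algorithm 1 and error feedback. An uncompressed message counts as level $\infty$.

**Theorem 4.** *Let $n\ge2$, $\varepsilon\le1/50$, $l\ge1$ and $\kappa_l\ge6\varepsilon$. Fix a bound $M$ on the total number of requested points, and let $d$ be sufficiently large in terms of $M$ and $\kappa$. There is a ladder with the following property. Suppose a black-box method has accuracy $\varepsilon$ on all Lipschitz problems satisfying Assumptions 2 and 3 with this ladder. Then on some such problem it makes at least $c\,n\nu_l$ requests of level above $l$, in expectation, where $c>0$ is an absolute constant.*

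With the smallest allowed $\Lambda$, at most eight levels in (5) have $\kappa_l<6\varepsilon$. Suppose that level $l$ is charged $N_l$, and that $N_{l+1}\le DN_l$ for $l\ge1$. Then, in high dimension, no black-box guarantee valid for all ladders improves (5) by more than a factor $O_D(\Lambda^4)$.

## Conclusion

Under power-law similarity and in the range (6), Top K attains the optimal uplink traffic among all protocols, up to logarithms. Linear methods can do the same with unbiased compression exactly when $s\ge1/2$. This gives a setting in which the observed advantage of biased compression is a theorem.

The dimension-free bound is polynomial in $1/\varepsilon$, and Theorem 2 shows that this cannot be avoided. We do not determine the optimal traffic for decay exponents $s>1$, or the optimal number of rounds under Assumption 4. We have not tested the method numerically.

## References

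Abdelmoniem A. M., Elzanaty A., Alouini M.-S., Canini M. An efficient statistical-based gradient compression technique for distributed training systems // MLSys. — 2021.

Acharya J., De Sa C., Foster D., Sridharan K. Distributed learning with sublinear communication // ICML. — 2019.

Alacaoglu A., Malitsky Y. Stochastic variance reduction for variational inequality methods // arXiv:2102.08352. — 2021.

Beznosikov A., Horváth S., Richtárik P., Safaryan M. On biased compression for distributed learning // JMLR. — 2023. — Vol. 24.

Beznosikov A., Richtárik P., Diskin M., Ryabinin M., Gasnikov A. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees // arXiv:2110.03313. — 2021a.

Beznosikov A., Scutari G., Rogozin A., Gasnikov A. Distributed saddle-point problems under data similarity // NeurIPS. — 2021b.

Beznosikov A., Takáč M., Gasnikov A. Similarity, compression and local steps: three pillars of efficient communications for distributed variational inequalities // NeurIPS; arXiv:2302.07615. — 2023.

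Giles M. B. Multilevel Monte Carlo path simulation // Operations Research. — 2008. — Vol. 56.

Horváth S., Richtárik P. A better alternative to error feedback for communication-efficient distributed learning // ICLR. — 2021.

Huang X., Chen Y., Yin W., Yuan K. Lower bounds and nearly optimal algorithms in distributed learning with communication compression // NeurIPS. — 2022.

Kovalev D., Beznosikov A., Borodich E., Gasnikov A., Scutari G. Optimal gradient sliding and its application to optimal distributed optimization under similarity // NeurIPS. — 2022.

Rhee C.-H., Glynn P. W. Unbiased estimation with square root convergence for SDE models // Operations Research. — 2015. — Vol. 63.

Richtárik P., Gasanov E., Burlachenko K. Error feedback shines when features are rare // arXiv:2305.15264. — 2023.

Suresh A. T., Yu F. X., Kumar S., McMahan H. B. Distributed mean estimation with limited communication // ICML. — 2017.

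Tseng P. A modified forward-backward splitting method for maximal monotone mappings // SIAM Journal on Control and Optimization. — 2000. — Vol. 38.

Voronov R. E., Maslennikov E. M., Beznosikov A. N. Communication-efficient solution of distributed variational inequalities using biased compression, data similarity and local updates // Computer Research and Modeling. — 2024. — Vol. 16, No. 7. — P. 1813–1827.

Wangni J., Wang J., Liu J., Zhang T. Gradient sparsification for communication-efficient distributed optimization // NeurIPS. — 2018.

Woodworth B., Srebro N. Tight complexity bounds for optimizing composite objectives // NeurIPS. — 2016.

Yue P. et al. CORE: common random reconstruction for distributed optimization with provable low communication complexity // arXiv preprint. — 2023.

Zhang Y., Duchi J., Jordan M. I., Wainwright M. J. Information-theoretic lower bounds for distributed statistical estimation with communication constraints // NeurIPS. — 2013.

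Zhou D., Xu P., Gu Q. Stochastic nested variance reduction for nonconvex optimization // NeurIPS. — 2018.

Zukerman Z., Hamoud B., Levy K. Y. Beyond communication overhead: a multilevel Monte Carlo approach for mitigating compression bias in distributed learning // ICML. — 2025.

## Supplementary material

### Proof of Theorem 1

The parameters satisfy

$$\theta\le\tfrac18,\qquad(J+1)\theta\le\tfrac18,\qquad\eta\delta\le\tfrac14,\qquad2^J\eta\mu=\tfrac\theta{80},\qquad2^J\le1+\tfrac{\theta\kappa}{10},\qquad\delta_\Lambda\le\lambda_*.\tag{7}$$

**Lemma 1 (aggregation).** *Let $y$ be given by (3) for an admissible family of radius $r$ and a tolerance $\lambda\ge\lambda_*$. Put $\zeta=y-\frac1n\sum_mx_m$. Then*

$$\|\mathbb E\zeta\|\le\lambda_*r,\qquad\mathbb E\|\zeta\|^2\le2\lambda^2r^2.$$

*Proof.* Conditionally on the compressor outputs, $y$ has mean $\bar y=\frac1n\sum_mC_\Lambda(x_m)$. Jensen's inequality and Assumption 3 give $\mathbb E\|\bar y-\frac1n\sum_mx_m\|^2\le\lambda_*^2r^2$. This proves the first claim.

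By Minkowski's inequality,

$$\frac1n\sum_m\mathbb E\|C_l(x_m)-C_{l-1}(x_m)\|^2\le(\delta_l+\delta_{l-1})^2r^2=9\delta_l^2r^2.$$

The bits $b_{m,l}$ are independent, so

$$\mathbb E\|y-\bar y\|^2\le\sum_{l:\,p_l<1}\frac{9\delta_l^2r^2}{n\,p_l}\le\lambda^2r^2.$$

The two errors are orthogonal in $L^2$, which proves the second claim. ∎

**Lemma 2 (local steps).** *With $H$ as in Theorem 1, the residual $\varrho=u+\eta F_1(u)-z+\eta g$ satisfies $\|\varrho\|\le\frac12\eta\mu\|u-z\|$.*

*Proof.* The operator $I+\eta F_1=I+\eta F-\eta G$ is $\frac34$-strongly monotone and $\beta$-Lipschitz, where $\beta=1+\eta L$. Let $\hat u$ be the exact solution of the local equation.

We use the standard fact that Extra Gradient with stepsize $1/(4\beta)$, applied to an $\alpha$-strongly monotone $\beta$-Lipschitz operator, multiplies the squared distance to the solution by at most $1-\alpha/(4\beta)$ per step. By (7), $1/(\eta\mu)=O(\kappa)$. Hence the stated $H$ ensures $\|u-\hat u\|\le\frac{\eta\mu}{4\beta}\|z-\hat u\|$.

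It follows that $\|\varrho\|\le\frac14\eta\mu\|z-\hat u\|$ and $\|u-z\|\ge\frac12\|z-\hat u\|$. ∎

The next lemma is the main step. The error of the estimate $g$ stays in place throughout a block, so the later iterates depend on it. The lemma shows that, to first order, this error is paired only with the starting point of the block.

**Lemma 3 (one block).** *Fix $z$, $g$ and $0\le j\le J$. Put*

$$w=z-z^*,\qquad e=g-G(z),\qquad D=\|e\|^2+\mu^2\|w\|^2,\qquad t_j=2^j(1-\theta)^{j+1}\eta.$$

*Then $z^+=\mathrm{Run}(j,z,g)$ satisfies*

$$\mathbb E\big[\|z^+-z^*\|^2+\theta\|z^+-z\|^2\big]\le\|w\|^2-2t_j\langle e+\mu w,w\rangle+\frac{40\,t_j^2}\theta D.\tag{8}$$

*Proof.* We use two elementary inequalities. First, $z^+=\theta z+(1-\theta)v$ gives

$$\|z^+-z^*\|^2+\theta\|z^+-z\|^2\le\theta\|w\|^2+(1-\theta)\|v-z^*\|^2.\tag{9}$$

Second, let $\Delta$ and $\chi$ be vectors with $\|\chi\|\le\mu\|\Delta\|$. Expanding, and using $\langle\chi,\Delta\rangle+\mu\|\Delta\|^2\ge0$, we get

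$$\langle e+\chi+\mu(w+\Delta),w+\Delta\rangle\ge\langle e+\mu w,w\rangle-(\|e\|+3\mu\|w\|)\|\Delta\|.$$

Since $(\|e\|+3\mu\|w\|)^2\le10D$, for all $t,\alpha>0$ we have

$$-2t\langle e+\chi+\mu(w+\Delta),w+\Delta\rangle\le-2t\langle e+\mu w,w\rangle+\alpha\|\Delta\|^2+\frac{10t^2}\alpha D.\tag{10}$$

*The case $j=0$.* Put $\Delta=u-z$. Write the aggregated vector as $y=G(u)-G(z)+\zeta$. Then $v-u=-\eta y$ and $v-z=-\eta(F(u)+e+\zeta)+\varrho$. We use the identity

$$\|v-z^*\|^2=\|w\|^2+2\langle v-z,u-z^*\rangle-\|\Delta\|^2+\eta^2\|y\|^2.$$

By Lemma 1 and (7),

$$\eta^2\mathbb E\|y\|^2\le\big(\eta\delta+\sqrt2\cdot2^J\eta\mu\big)^2\|\Delta\|^2\le\tfrac12\|\Delta\|^2.$$

Put $\chi=\mathbb E\zeta-\varrho/\eta$. Lemmas 1 and 2 give $\|\chi\|\le\mu\|\Delta\|$. Strong monotonicity gives

$$2\,\mathbb E\langle v-z,u-z^*\rangle\le-2\eta\langle e+\chi+\mu(w+\Delta),w+\Delta\rangle.$$

Applying (10) with $t=\eta$ and $\alpha=\frac12$, we obtain

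$$\mathbb E\|v-z^*\|^2\le\|w\|^2-2\eta\langle e+\mu w,w\rangle+20\eta^2D.$$

Together with (9), this implies (8).

*The case $j\ge1$.* Put $t=t_{j-1}$, $\lambda=2^{J-j}\mu$ and $\Delta=z'-z$. The second recursive call starts at $z'$, where $z'-z^*=w+\Delta$, with error $g'-G(z')=e+\zeta$.

Condition on $z'$. By Lemma 1, $\chi=\mathbb E\zeta$ satisfies $\|\chi\|\le\mu\|\Delta\|$. Since $\lambda\ge\mu$, the same lemma gives

$$\mathbb E\|e+\zeta\|^2+\mu^2\|w+\Delta\|^2\le2D+6\lambda^2\|\Delta\|^2.$$

Apply the induction hypothesis to the second call, average over $\zeta$, and use (10) with $\alpha=\theta/2$:

$$\mathbb E\big[\|v-z^*\|^2\mid z'\big]\le\|z'-z^*\|^2+\Big(\frac\theta2+\frac{240t^2\lambda^2}\theta\Big)\|\Delta\|^2-2t\langle e+\mu w,w\rangle+\frac{100t^2}\theta D.$$

By (7), $t\lambda\le\theta/160$. So the coefficient of $\|\Delta\|^2$ is at most $\theta$. The induction hypothesis for the first call now gives

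$$\mathbb E\|v-z^*\|^2\le\|w\|^2-4t\langle e+\mu w,w\rangle+\frac{140t^2}\theta D.$$

Finally apply (9). We have $t_j=2(1-\theta)t$, and $140(1-\theta)t^2\le40t_j^2$ because $\theta\le\frac18$. This proves (8). ∎

**Accuracy.** Let $t=t_J$. By (7), $\frac78\cdot\frac\theta{80}\le t\mu\le\frac\theta{80}$. Therefore

$$\frac{40t^2}\theta D\le\frac t{2\mu}\|e\|^2+\frac{t\mu}2\|w\|^2.$$

Also $-2t\langle e,w\rangle\le\frac t\mu\|e\|^2+t\mu\|w\|^2$. Put $X_k=\mathbb E\|z^k-z^*\|^2$, and let $e^k$ be the error of the estimate passed to epoch $k$. Lemma 3 yields

$$X_{k+1}\le\Big(1-\frac{t\mu}2\Big)X_k+\frac{3t}{2\mu}\mathbb E\|e^k\|^2.$$

By Lemma 1,

$$\mathbb E\|e^k\|^2\le4\lambda_*^2R^2+4\lambda_*^2\,\mathbb E\|z^k-z^0\|^2\le\lambda_*^2(12R^2+8X_k).$$

Substituting $\lambda_*=\varepsilon\mu/12$ gives

$$X_{k+1}\le\Big(1-\frac{t\mu}4\Big)X_k+\frac{t\mu}4\cdot\frac{\varepsilon^2R^2}2.$$

Since $t\mu/4\ge\theta/400$, we get $X_S\le\varepsilon^2R^2$.

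**Rounds.** An epoch makes one aggregation with tolerance $\lambda_*$. For each $i=0,\dots,J$, it also makes $2^i$ aggregations with tolerance $2^i\mu$. The number of rounds is thus $1+2^{J+1}S=O(\kappa\log(2/\varepsilon))$.

**Traffic.** Fix a device $m$ and a level $l$, and put $A=3\kappa_l\sqrt{\Lambda/n}$. In one epoch, the expected number of times that $b_{m,l}=1$ is at most

$$\min\Big\{1,\frac{144A^2}{\varepsilon^2}\Big\}+\sum_{i\ge0}2^i\min\{1,4^{-i}A^2\}\le\min\Big\{1,\frac{144A^2}{\varepsilon^2}\Big\}+4\min\{A,A^2\}=O(\Lambda\nu_l).$$

Each such event costs at most $2N_l$. The initial aggregation obeys the same bound, and $S=O(\Lambda^2)$. This proves (5). ∎

### Proofs of Corollaries 1 and 2

We count coordinates, so that $N_l=K_l=O_s(2^{l/s})$. Put $A=\rho/\sqrt n\ge1$. Since $\kappa\le\rho$, formula (4) gives $\nu_l\le\min\{4^{-l}A^2,\ 1+2^{-l}A\}$.

- If $2^l\le A$, then $N_l\nu_l=O_s(A\,2^{l(1/s-1)})=O_s(A^{1/s})$, because $s\le1$.
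- If $2^l>A$, then $N_l\nu_l=O_s(A^2\,2^{l(1/s-2)})$. For $s\ge1/2$ this is $O_s(A^{1/s})$. For $s<1/2$ it is $O_s(A^2\,2^{\Lambda(1/s-2)})$.

We always have $A^{1/s}\le W$. In Corollary 1, $2^\Lambda\le24\rho$, so the last bound is $O_s(\rho^{1/s}/n)$. This proves its first claim.

In Corollary 2, $2^\Lambda\le24d^s$, so the last bound is $O_s(\rho^2d^{1-2s}/n)$. For $s<1/2$ this dominates $W$, because $d\ge\rho^{1/s}$. Moreover $K_\Lambda=d$, so $\mathbb EC_\Lambda(x)=x$ and the compression is unbiased.

For the second claim of Corollary 1, use $\nu_l\le1+\kappa_l/\sqrt n$. If $\kappa_l\le\sqrt n$, then $N_l\nu_l\le2d$. Otherwise $2^l<\kappa/\sqrt n$, and

$$N_l\nu_l=O_s\big(2^{l(1/s-1)}\kappa/\sqrt n\big)=O_s\big((\kappa/\sqrt n)^{1/s}\big).\qquad∎$$

### Proofs of Theorems 2 and 3

**The hard problems.** Let $e_1,\dots,e_d$ be the standard basis. Take vectors $x_m\perp e_1$ with $x_1=0$, and put

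$$F_m(z)=\mu(z-Re_1)+z_1x_m-\langle x_m,z\rangle e_1,\qquad a=\frac1{n\mu}\sum_mx_m.\tag{11}$$

Each $G_m$ is linear and skew-symmetric, with norm $\|x_m\|$. Hence $F$ is $\mu$-strongly monotone and $G_m(0)=0$. The solution is

$$z^*=\frac{R\,(e_1-a)}{1+\|a\|^2},\qquad\|z^*\|\le R.$$

Let $\hat a$ be $-\hat z/R$ with its first coordinate set to zero. Accuracy $\varepsilon$ implies

$$\mathbb E\Big\|\hat a-\frac a{1+\|a\|^2}\Big\|^2\le\varepsilon^2.\tag{12}$$

We use a standard information argument from distributed estimation [Zhang et al., 2013; Suresh et al., 2017].

**Lemma 4.** *Let $F_1$ be fixed, and let the other operators depend on a vector $\xi$ of independent uniform signs. Let $\Pi$ consist of the randomness of the protocol and all uplink bits. If the expected number of these bits is at most $B$, then $\mathbb E\|\mathbb E[\xi\mid\Pi]\|^2\le2B$.*

*Proof.* The randomness is independent of $\xi$. Given the randomness, the possible transcripts form a prefix-free set. Hence $I(\xi;\Pi)\le B\ln2$, in nats. Independence of the signs gives $\sum_iI(\xi_i;\Pi)\le I(\xi;\Pi)$. Pinsker's inequality gives $\mathbb E(\mathbb E[\xi_i\mid\Pi])^2\le2I(\xi_i;\Pi)$. ∎

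**Proof of Theorem 2.** Let $h\in\{1,n-1\}$. Put

$$\sigma=8\varepsilon,\qquad Y=\Big(\frac\rho{16\sqrt h}\Big)^{1/s},\qquad K=\lfloor Y\rfloor-1.$$

By (6), $Y\ge2$, $K\ge Y/3$ and $K+1\le d$.

Draw independent uniform sign vectors $\xi^1,\dots,\xi^h$ on the coordinates $2,\dots,K+1$. If $h=1$, give $\xi^1$ to every device $m\ge2$. If $h=n-1$, give each such device its own vector. Let $x_m$ be the device's vector multiplied by $\frac n{n-1}\mu\sigma\sqrt{h/K}$. Then

$$a=\frac\sigma{\sqrt{hK}}\sum_{i=1}^h\xi^i,\qquad\|x_m\|\le16\varepsilon\mu\sqrt h\le\delta(K+1)^{-s}.$$

All increments of $G_m$ have at most $K+1$ nonzero coordinates. So Assumption 4 holds for every choice of signs, as does Assumption 1 with $L=\mu+\delta$.

Each of the $K$ active coordinates of $a$ has sixth moment at most $15(\sigma^2/K)^3$. Minkowski's inequality gives $\mathbb E\|a\|^6\le15\sigma^6$. Since $\|a-a/(1+\|a\|^2)\|\le\|a\|^3$, inequality (12) yields

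$$\big(\mathbb E\|\hat a-a\|^2\big)^{1/2}\le\varepsilon+4\sigma^3\le\sigma/4.$$

For fixed randomness, the inputs that produce a given transcript form a product set over the devices. Thus $\xi^1,\dots,\xi^h$ are conditionally independent given $\Pi$, and their conditional variances add.

Let $B$ be the worst-case expected number of bits. As $\hat a$ is a function of $\Pi$, Lemma 4 gives

$$\frac{\sigma^2}{16}\ge\mathbb E\|a-\mathbb E[a\mid\Pi]\|^2\ge\frac{\sigma^2}{hK}(hK-2B).$$

Therefore $B\ge\frac{15}{32}hK\ge hY/7$. Taking $h=1$ for $s\le1/2$ and $h=n-1$ for $s>1/2$ gives $B\ge c_snW$. ∎

**Proof of Theorem 3.** Put $\tau=\kappa d^{-s}/2$. By (6), $\tau\le\varepsilon/2$. Let $\xi$ be a uniform sign vector on the coordinates $3,\dots,d$. In (11), take

$$a=4\varepsilon e_2+\frac\tau{\sqrt{d-2}}\,\xi,\qquad x_m=\frac{n\mu}{n-1}\,a\quad(m\ge2).$$

We check Assumption 4. For $K\le1$, it follows from $\|x_m\|\le9\varepsilon\mu\le\delta/2$. For $2\le K<d$, the Top K error is at most the norm of the coordinates $3,\dots,d$. That norm is at most $2\mu\tau r=\delta d^{-s}r\le\delta(K+1)^{-s}r$. For $K\ge d$, the error is zero.

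Every $F_m$ is affine and maps the plane $V=\mathrm{span}\{e_1,a\}$ into itself. Condition on $\xi$ and on the coins that fix the operations. Linear combinations, evaluations of affine maps and unbiased compression all commute with taking means. By induction, the mean of every vector in the method lies in $V$. Hence

$$\mathbb E[\hat a\mid\xi]=c(\xi)\,a$$

for some scalar $c(\xi)$. Looking at the second coordinate in (12), we get $c(\xi)\ge(1+\|a\|^2)^{-1}-\frac14\ge\frac12$.

Let $b$ be the restriction of $\hat a$ to the coordinates $3,\dots,d$. By (12), $(\mathbb E\|b\|^2)^{1/2}\le\varepsilon+\tau\le2\varepsilon$. Since $b$ is a function of $\Pi$, the Cauchy–Schwarz inequality and Lemma 4 give

$$\frac{\tau\sqrt{d-2}}2\le\mathbb E\langle b,\xi\rangle=\mathbb E\langle b,\mathbb E[\xi\mid\Pi]\rangle\le2\varepsilon\sqrt{2B}.$$

Thus $B\ge\rho^2d^{-2s}(d-2)/128$. Since $d\ge\rho^2\ge2500$, this is at least $\rho^2d^{1-2s}/130$. ∎

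### Proof of Theorem 4

Let $C_i=0$ for $i\le l$, and let $C_i$ be the identity for $i>l$. Assumption 3 then holds whenever $G_m(0)=0$ and

$$\frac1n\sum_m\|G_m(u)-G_m(v)\|^2\le\delta_l^2\|u-v\|^2.\tag{13}$$

Call a request *fine* if its level exceeds $l$. Other requests give no information. Let $B$ be the worst-case expected number of fine requests.

We have $n\nu_l=\min\{\kappa_l^2/\varepsilon^2,\ n+\sqrt n\,\kappa_l\}$. The first bound below proves the theorem when $\kappa_l<8\sqrt n$, and the second proves it otherwise.

**First bound: $B\ge c\min\{n,\kappa_l^2/\varepsilon^2\}$.** Put $h=\lceil16n\varepsilon^2/\kappa_l^2\rceil\le n-1$. Choose $h$ of the devices $2,\dots,n$ uniformly at random. In (11), give them $x_m=\pm4\varepsilon\mu(n/h)e_2$ with a common random sign, and set $x_m=0$ for the rest. Then (13) holds. The second coordinate of $z^*$ has magnitude at least $3\varepsilon R$, and its sign is uniform.

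Suppose $B\le(n-1)/(64h)$. With probability at least $7/8$, the method makes at most $8B$ fine requests. Until a fine request reaches a chosen device, the execution is the same as for $G_m\equiv0$. The probability that one of the first $8B$ fine requests of that execution reaches a chosen device is at most $8Bh/(n-1)\le1/8$.

So, on an event of probability at least $3/4$ that does not depend on the sign, the output does not depend on the sign either. The mean square error is then at least $\frac34\cdot9\varepsilon^2R^2$, a contradiction.

**Second bound: $B\ge c\sqrt n\,\kappa_l$ when $\kappa_l\ge8\sqrt n$.** We split a chain among the devices, as in the lower bound for TPA. Its links are hidden by thresholds, in the manner of [Woodworth, Srebro, 2016].

*The problem.* Put $k=2\lfloor\kappa_l/(4\sqrt n)\rfloor\ge4$ and $\gamma=1/(100k^2)$. Let $j_1=1$, and let $j_2,\dots,j_k$ be distinct uniformly random indices in $\{2,\dots,d\}$. Let $m_1,\dots,m_{k-1}$ be independent and uniform in $\{2,\dots,n\}$. Define $\psi_t(z)=\max\{z_{j_t}-\gamma\|z\|,0\}$ and

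$$F_1(z)=\mu\big((k+2)z-ke_1\big),\qquad G_m(z)=-nk\mu\sum_{t<k:\ m_t=m}\psi_t(z)\,e_{j_{t+1}}.$$

The map $(\psi_t)_t$ is $(1+\gamma\sqrt k)$-Lipschitz. Hence $F$ is $\mu$-strongly monotone. Condition (13) holds because $2\sqrt n\,k\mu\le\delta_l$.

Put $q=k/(k+2)$ and $\tilde z=\sum_{t\le k}q^te_{j_t}$. Then $\|\tilde z\|\le\sqrt k/2$ and $\|F(\tilde z)\|\le\mu\gamma k^2$, so $\|z^*-\tilde z\|\le0.01$. We may take $R=0.51\sqrt k$. Other values of $R$ follow by scaling.

*A modified execution.* Introduce a counter $p$, initially 1. Answer each request using only the terms with $t\le p$, and increase $p$ after a fine request to device $m_p$.

Given the history, the indices $j_t$ with $t>p$ are uniform among the unused ones. A point $z$ has at most $\gamma^{-2}$ coordinates above $\gamma\|z\|$. Call the modified execution *bad* if a requested point or the output has $\psi_t>0$ for some $t$ above the current $p$. This has probability at most $(M+1)k\gamma^{-2}/(d-k)$, which is below $0.03$ for large $d$. If the modified execution is not bad, it coincides with the real one.

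*Progress is slow.* Call the period with a fixed value of $p$ a stage. At the start of a stage, $m_p$ is uniform and independent of the history. So the stage is completed with fewer than $(n-1)/2$ fine requests with probability at most $1/2$.

By Markov's inequality, with probability at least $1/3$, fewer than $3k/8$ of the first $k/2$ stages are completed that quickly. In that case, completing all $k/2$ of them takes more than $k(n-1)/16$ fine requests.

Suppose $B\le k(n-1)/160$. Then, with probability at least $\frac13-0.1-0.03>\frac15$, the execution is not bad and ends with $p\le k/2$.

*The error on this event.* If $\|\hat z\|>2R$, the error is at least $R$. Otherwise $\hat z_{j_t}\le2\gamma R\le0.002$ for all $t>k/2$. Since $q^k\ge e^{-2}$,

$$\|\hat z-z^*\|\ge\sqrt{k/2}\,(e^{-2}-0.002)-0.01\ge R/6.$$

The mean square error is therefore at least $R^2/180>\varepsilon^2R^2$, a contradiction. Hence $B>k(n-1)/160\ge c\sqrt n\,\kappa_l$. ∎
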